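# The Sharp Inconsistency Bound for Interpolation with Laplace Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin and Zhai proved that in fixed odd dimension $d$, minimum-norm interpolation with the Laplace kernel has risk bounded away from zero, whatever the bandwidth. We determine the size of this bound. In every dimension and for large samples, the risk is at least a constant multiple of $4^{-d/3}$, simultaneously for all bandwidths. The constant does not depend on the bounds on the input density. For densities comparable to the uniform one, we find the smallest risk up to a factor $1+O(0.97^d)$, together with a bandwidth that attains it.

## 1 Introduction

How much accuracy is lost by fitting noisy labels exactly, if the kernel is tuned as well as possible? Let $\mathcal H_c$ be the Reproducing Kernel Hilbert Space (RKHS) of the Laplace kernel $e^{-c|x-x'|}$ on $\mathbb R^d$, with norm $\|\cdot\|_c$. Given noisy observations $Y_i$ of $f_0(X_i)$, consider the minimum-norm interpolant and its risk,

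$$\hat f_c=\arg\min\{\|f\|_c:\ f(X_i)=Y_i,\ i\le n\},\qquad L(f)=\mathbb E_X(f(X)-f_0(X))^2 .$$

Rakhlin and Zhai (2019) showed that for odd $d$, with probability $1-O(n^{-1/2})$, the quantity $\inf_cL(\hat f_c)$ exceeds an unspecified positive constant. Buchholz (2022) extended this to Sobolev kernels of order $s\in(d/2,3d/4)$, which covers the Laplace kernel for all $d\ge3$. Haas et al. (2023) and Karhadkar et al. (2026) allowed estimators whose norm is only approximately minimal. Beaglehole et al. (2023) treated periodic kernels on a grid.

These results do not identify how the constant depends on the dimension, a limitation that Haas et al. point out explicitly. In the other direction, Pagliana et al. (2020) showed that tuning the bandwidth keeps the risk below a constant, whose dependence on $d$ they describe as pessimistic. For a fixed bandwidth, a non-rigorous calculation of Mallinar et al. (2022) predicts a risk of order $1/d$.

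This paper gives matching upper and lower bounds. For example, take uniform inputs on the unit ball and $\pm1$ noise. When $n$ is large, with probability close to one,

$$\inf_{c>0}L(\hat f_c)=\big(1+O(0.97^d)\big)\cdot3\,\big(\mathbb Ef_0(X)^2\big)^{1/3}\,4^{-(d+1)/3}.$$

The best value of $c$ is about $d\,n^{1/d}/(2^{1/3}e)$. We also prove a lower bound with the same exponent, and with the best possible leading constant, for general input distributions.

## 2 Main Theorem

Let $\mathcal P$ be a distribution on $\mathbb R^d$ with a bounded density $\rho$. Assume that $\rho$ vanishes outside an open set $\Omega$ and is bounded away from zero on each compact subset of $\Omega$. Every bounded continuous density qualifies. Let $(X_i,\xi_i)$ be i.i.d., with $X_i\sim\mathcal P$ and

$$Y_i=f_0(X_i)+\xi_i .$$

Given $X_i$, the noise $\xi_i$ has mean zero, variance $\sigma(X_i)^2$, and uniformly bounded sub-Gaussian norm. The functions $f_0$ and $\sigma$ are measurable, and for some $\Lambda\ge1$,

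$$|f_0|\le\Lambda,\qquad \mathbb Ef_0(X)^2\ge\Lambda^{-2},\qquad \Lambda^{-1}\le\sigma\le\Lambda .$$

**Throughout, $C$ denotes positive constants that depend only on $\Lambda$.** From here on, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $d$, on the law of the data, and on auxiliary objects fixed independently of $n$. "With high probability" means with probability $1-O(\pi_n)$, where $\pi_n=1/n$ for $d\neq2$ and $\pi_n=n^{-1/2}$ for $d=2$.

Put $\gamma=\int e^{-|x|}dx=d!\,|B_1|$, where $B_1$ is the unit ball.

**Theorem 2.1.** For every $d\ge1$, the following statements hold with high probability.

**(a)** Let $\underline R_d=3\cdot4^{-(d+1)/3}\,\mathbb E\big[(\sigma(X)^2|f_0(X)|)^{2/3}\big]$. Then

$$\forall c>0,\qquad L(\hat f_c)\ \ge\ \max\{C^{-1},\,1-C\,0.97^d\}\ \underline R_d .$$

**(b)** Suppose also that $\Lambda^{-1}\le|\Omega|\rho\le\Lambda$ on $\Omega$. Set

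$$A_1=\int_\Omega\frac{f_0^2}{\rho}\,dx,\qquad A_2=\int_\Omega\sigma^2\rho^2dx,\qquad R_d=3\Big(\frac{A_1A_2^2}{4^{d+1}}\Big)^{1/3},\qquad c_*^d=n\gamma\Big(\frac{A_2}{2^{d+1}A_1}\Big)^{1/3}.$$

Then

$$(1-C\,0.97^d)R_d\ \le\ \inf_{c>0}L(\hat f_c)\ \le\ L(\hat f_{c_*})\ \le\ (1+C\,0.97^d)R_d .$$

**(c)** In the setting of (b), if $d\ge C$, every $c$ with $L(\hat f_c)\le2R_d$ satisfies

$$\Big|\frac{L(\hat f_c)}{R_d}-\frac{z^2+2/z}{3}\Big|\le C\,0.97^d,\qquad z=(c/c_*)^d .$$

**Remark 1.** Part (a) contains the theorem of Rakhlin and Zhai, including its uniformity over data-dependent bandwidths. Hölder's inequality gives $\underline R_d\le R_d$, with equality when $\rho$ is proportional to $(|f_0|/\sigma)^{2/3}$. By (b), neither the exponent nor the leading constant in (a) can be improved. By (c), only bandwidths within a factor $1+C/d$ of $c_*$ achieve risk $2R_d$.

**Remark 2.** As in the original theorem, $d$ is fixed while $n$ grows. We do not quantify how large $n$ must be in terms of $d$.

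The exponent has a simple explanation. Parametrize the bandwidth by

$$m=n\int e^{-c|x|}dx=n\gamma/c^d ,$$

and call $m\rho(x)$ the *load* at $x$. It is approximately the expected total kernel weight of the sample at $x$. The unit diagonal of the kernel matrix acts as a ridge, a mechanism identified for $d\asymp n$ by Liang and Rakhlin (2020). This ridge causes a bias $f_0/(1+m\rho)$. The squared kernel weights sum to about $m\rho2^{-d}$, which gives the variance. Squared bias and variance balance at a load of order $2^{d/3}$.

## 3 Proof

### 3.1 Outline

We follow Rakhlin and Zhai in treating small and large $c$ separately, but the estimates in both ranges are different.

1. Where the load is large, the interpolation weights reproduce the kernel accurately. A Fourier argument shows that small weights cannot do this, so the variance is large.
2. Where the load is small or moderate, we write down an explicit function that almost interpolates the data, and compute its risk.
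3. A bound on the inverse kernel matrix, with explicit dependence on $d$, shows that this function is close to $\hat f_c$.
4. Both arguments work on subsets of the input space, so they can be combined when the load varies across $\Omega$.

For a Borel set $G$, write $\|f\|_G^2=\int_Gf^2d\mathcal P$ and

$$L_G(f)=\|f-f_0\|_G^2,\qquad\Phi_G(m)=\int_G\Big(\frac{f_0^2}{(1+m\rho)^2}+\sigma^2m\rho\,2^{-d}\Big)d\mathcal P .$$

**Proposition 3.1 (First method).** Fix a Borel set $G$ and $m_1,\mu>0$ with $m_1\rho\ge\mu$ on $G$. With high probability, for all $c$ with $m\ge m_1$,

$$L_G(\hat f_c)\ge C^{-1}\min\{\mu2^{-d},0.7^d\}\,\mathcal P(G).$$

**Proposition 3.2 (Second method).** Let $G$ be compact or equal to $\mathbb R^d$. Fix $m_1,\mu>0$ with $m_1\rho\le\mu$ on $G$. With high probability, for all $c$ with $m\le m_1$:

(i) $\|\hat f_c\|_G^2\le C\mu(1+\mu)$.

(ii) If $d\ge3$, $\mu\ge1$ and $\varepsilon:=\mu(16/27)^{d/2}\le1$, then

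$$|L_G(\hat f_c)-\Phi_G(m)|\le C\varepsilon\,\big(\Phi_G(m)+\mu2^{-d}\big).$$

**Proof of Theorem 2.1.** We use the numerical facts $4^{-1/3}<0.7$ and $2^{1/3}(16/27)^{1/2}<0.97$.

*Part (a), large $d$.* Let $\psi=3\cdot4^{-(d+1)/3}(\sigma^2|f_0|)^{2/3}$. Both $\sup\psi$ and $\underline R_d=\mathbb E\psi(X)$ are within a factor $C$ of $4^{-d/3}$. By the AM–GM inequality,

$$\frac{f_0^2}{(1+t)^2}+\sigma^2t\,2^{-d}\ge\psi-\Lambda^22^{-d}\qquad(t\ge0).$$

Take $\mu=M2^{d/3}$. Choose $M\ge1$ and then $d_0$, both depending only on $\Lambda$, so that for $d\ge d_0$ the bound in Proposition 3.1 is at least $2\mathcal P(G)\sup\psi$. Enlarge $d_0$ so that Proposition 3.2(ii) applies with $2\mu$ in place of $\mu$, and with $C\varepsilon\le1/2$.

For $j\in\mathbb Z$ let $H_j=\{2^j\rho\le\mu\}$. Choose a compact $G_j\subset H_j$ with $\mathcal P(H_j\setminus G_j)\le0.97^d$. Apply Proposition 3.2 on $G_j$ and Proposition 3.1 on $H_j^c$. For all $m\in[2^j,2^{j+1}]$ this gives

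$$L(\hat f_c)\ge(1-C\,0.97^d)\int_{G_j}\psi\,d\mathcal P-C\,0.97^d4^{-d/3}+\int_{H_j^c}\psi\,d\mathcal P\ge(1-C\,0.97^d)\underline R_d .$$

Only finitely many $j$ are needed. For some $j$ we have $H_j=\mathbb R^d$, and then Proposition 3.2 covers all $m\le2^{j+1}$. For another $j$ we have $\mathcal P(H_j^c)\ge1/2$, and then Proposition 3.1 covers all $m\ge2^j$. After enlarging $d_0$, the factor $1-C\,0.97^d$ is at least $1/2$.

*Part (a), $d<d_0$.* It suffices to show $L(\hat f_c)\ge C^{-1}$. Use the same scheme with a small constant $\mu=\mu(\Lambda)$, and with $\mathcal P(H_j\setminus G_j)\le\eta:=\Lambda^{-4}/4$. If $\mathcal P(H_j^c)\ge\eta$, Proposition 3.1 gives the claim. Otherwise $\|f_0\|_{G_j}^2\ge\Lambda^{-2}/2$, and Proposition 3.2(i) gives

$$L(\hat f_c)\ge\tfrac12\|f_0\|_{G_j}^2-\|\hat f_c\|_{G_j}^2\ge\Lambda^{-2}/4-C\mu\ge\Lambda^{-2}/8 .$$

*Parts (b) and (c).* The statements are invariant under dilations, so assume $|\Omega|=1$. Then $A_1,A_2\in[C^{-1},C]$, and $c_*$ corresponds to $m_*=(2^{d+1}A_1/A_2)^{1/3}$. For $d$ below a constant, (b) only asserts that $L(\hat f_{c_*})\le C$. This follows from Proposition 3.2(i).

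Now let $d$ be large. Take $m_1=M2^{d/3}\ge m_*$, with $M=M(\Lambda)$ so large that Proposition 3.1 on $\Omega$ gives $L(\hat f_c)>2R_d$ for $m\ge m_1$. Write $\Phi=\Phi_{\mathbb R^d}$. For $m\le m_1$, Proposition 3.2(ii) with $\mu=\Lambda m_1$ gives

$$|L(\hat f_c)-\Phi(m)|\le C\,0.97^d(\Phi(m)+R_d).$$

Since $\Phi(m)\ge\Lambda^{-2}(1+\Lambda m)^{-2}$, we again have $L(\hat f_c)>2R_d$ when $m\le2^{d/3}/M'$, for a large $M'=M'(\Lambda)$. In the remaining range, which we may assume contains $m_*$, the value $\Phi(m)$ is within a factor $1\pm C2^{-d/3}$ of

$$A_1m^{-2}+A_2m2^{-d}=R_d\,\frac{z^2+2/z}{3},\qquad z=m_*/m=(c/c_*)^d .$$

Here $z\in[C^{-1},C]$, and the fraction has its minimum value $1$ at $z=1$. Both claims follow. ∎

### 3.2 Notation

Write $k(x,y)=k(x-y)=e^{-c|x-y|}$ and $k_y=k(\cdot,y)$. Let $K_c$ be the kernel matrix. For $y\in\mathbb R^n$, let $U_cy$ be the minimum-norm interpolant of the values $y_i$. It is the unique interpolant in the span of the $k_{X_i}$, and $\|U_cy\|_c^2=y^\top K_c^{-1}y$. The cardinal functions $u_j$ are defined by $U_cy=\sum_jy_ju_j$.

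The Fourier transform is $\mathcal Ff(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, and $d\bar\omega=(2\pi)^{-d}d\omega$. Since $\mathcal Fk\le m/n$,

$$\int f^2dx\le\frac mn\|f\|_c^2. \tag{1}$$

Let $r_i=\min_{j\ne i}|X_i-X_j|$ and $\varrho_n=(\pi_n/n^2)^{1/d}$. A union bound over pairs shows that $\min_ir_i\ge\varrho_n$ with high probability.

When $d=1$, each $u_j$ solves $u''=c^2u$ away from the sample and decays at infinity. It therefore vanishes beyond the neighbors of $X_j$, and $0\le u_j\le k_{X_j}$ by the maximum principle. At most two of the $u_j$ are nonzero at any point, so

$$(U_cy)^2\le2\sum_jy_j^2u_j^2\qquad(d=1). \tag{2}$$

### 3.3 First Method: Control of the Variance

**Proof of Proposition 3.1.** The set $G$ is a countable disjoint union of Borel sets, each contained in a closed cube $\mathcal Q\subset\Omega$ and in a level set $\{\rho_0\le\rho\le2\rho_0\}$. Finitely many compact subsets of these pieces carry half the mass of $G$. By additivity, we may assume that $G$ is one such compact set and that $\mathcal P(G)>0$. Then $m\rho_0\ge\mu/2$.

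Steps 1–4 prove that with high probability, for all $m\ge m_1$,

$$V_c:=\sum_j\|u_j\|_G^2\ge C^{-1}\min\{m\rho_02^{-d},0.7^d\}\,\mathcal P(G). \tag{3}$$

In these steps we dilate space by $(n\rho_0)^{1/d}$. Denote the images of $X_j$, $G$ and $\mathcal P$ by $x_j$, $G_n$ and $\mathcal P_n$. The density of $\mathcal P_n$ is $\iota/n$, where $1\le\iota\le2$ on $G_n$. The bandwidth becomes $b=c(n\rho_0)^{-1/d}$. It satisfies $\gamma b^{-d}=m\rho_0$ and ranges over a fixed interval $(0,b_1]$.

We use the normalized kernel $\kappa_y=b^{-1}e^{-b|\cdot-y|}$, which has the same cardinal functions. By Appendix A its Fourier transform is

$$\lambda_b(\omega)=\gamma(b^2+|\omega|^2)^{-(d+1)/2}.$$

Put $\bar r=4(3/|B_1|)^{1/d}$ and define

$$\tau_b=3\min\{1/b,\bar r\},\qquad W_b=\frac{\lambda_b}{\lambda_b+\tau_b},\qquad F_b=\tau_b\int W_b\,d\bar\omega,\qquad J_b=\int W_b^2\,d\bar\omega .$$

These definitions extend to $b=0$. By dominated convergence, $\tau_b$, $F_b$ and $J_b$ are continuous and positive on $[0,b_1]$. Likewise $T_b=\mathcal F^{-1}(\tau_bW_b)$ depends continuously on $b$ in $L^2(\mathbb R^d)$, and $\int T_b^2=\tau_b^2J_b$.

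**Step 1: a deterministic inequality.** For each $x$, the weights $w_j=u_j(x)$ minimize the squared distance in the RKHS of $\kappa$,

$$\Big\|\kappa_x-\sum_jw_j\kappa_{x_j}\Big\|^2=\int\lambda_b\Big|1-\sum_jw_je^{i\omega\cdot(x_j-x)}\Big|^2d\bar\omega .$$

For a radius $R$ chosen below, let $q_b(x)$ be the minimum of this expression over weights supported on the points in $B(x,3R)$. It is nonincreasing in $b$, because $\lambda_b$ is.

Apply $|z|^2\ge2(1-W_b)\operatorname{Re}z-(1-W_b)^2$ inside the integral, and use $\lambda_b(1-W_b)=\tau_bW_b$. This gives

$$2\sum_ju_j(x)T_b(x_j-x)\ge F_b+\tau_bJ_b-q_b(x). \tag{4}$$

**Step 2: an upper bound on $q_b$.** Call $\varphi$ a *filter* if it is real, even, bounded and compactly supported, with $\int\varphi=1$. Set

$$\mathcal E_b(\varphi)=\int\big[\lambda_b(1-\mathcal F\varphi)^2+\tau_b(\mathcal F\varphi)^2\big]d\bar\omega=F_b+\int(\lambda_b+\tau_b)(\mathcal F\varphi-W_b)^2d\bar\omega .$$

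This is continuous in $b\in[0,b_1]$, because $\lambda_0\min\{1,|\omega|^2\}$ is integrable.

For each $b\in[0,b_1]$, the infimum of $\mathcal E_b$ over filters is $F_b$. Indeed, the last integral can be made small with an even $\mathcal F\varphi\in C_c^\infty$ that equals $1$ near the origin. For $b=0$ this uses $1-W_0\le\tau_0|\omega|^{d+1}/\gamma$. Now truncate this Schwartz function $\varphi$ to a large ball and renormalize it. The change has integral zero and is small in both $L^2$ and $L^1((1+|x|)dx)$. Its Fourier transform is thus at most a small multiple of $\min\{1,|\omega|\}$, so $\mathcal E_b$ changes arbitrarily little.

Fix a filter supported in $B(0,R)$ and a number $\eta\in(0,1]$. Call $x\in G_n$ *regular* if $|B(x,3R)\setminus G_n|\le\eta$. By the Lebesgue density theorem, the $\mathcal P_n$-mass of the regular points tends to $\mathcal P(G)$. Since $G$ is a compact subset of $\Omega$, for large $n$ the function $\iota$ is bounded below on all these balls by a fixed positive number. We can therefore choose $\eta$ so that for regular $x$,

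$$\int\frac{\varphi(y-x)^2}{\iota(y)}dy\le\frac32\int\varphi^2 .$$

Fix a regular $x$. Split the sample into a first part of size $\lfloor n/2\rfloor$ and a second part of size $n_2\ge n/2$. A ball of radius $t$ inside $B(x,3R)$ misses the first part with probability at most $2e^{-|B_1|t^d/3}$. Let $E$ be the event that the first part meets $B(x,R)$. Let $\Pi$ project onto the orthogonal complement of those $\kappa_{x_j}$ for which $x_j$ belongs to the first part and lies in $B(x,3R)$.

We have $\|\kappa_y\|^2=1/b$ and $\|\kappa_y-\kappa_z\|^2\le2|y-z|$. On $E$, each $y\in B(x,R)$ is within $2R$ of the first part. Hence

$$\mathbb E\big[1_E\|\Pi\kappa_y\|^2\big]\le\min\Big\{\frac1b,\ 4\int_0^\infty e^{-|B_1|t^d/3}dt\Big\}\le\frac{\tau_b}3 .$$

Give the second part the weights $w_j=n\varphi(x_j-x)/(n_2\iota(x_j))$. Then $q_b(x)\le\|\Pi(\kappa_x-\sum w_j\kappa_{x_j})\|^2$. The sum is independent of the first part and has mean $\int\varphi(y-x)\kappa_y\,dy$. Separating mean and variance gives

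$$\mathbb E[1_Eq_b(x)]\le\int\lambda_b(1-\mathcal F\varphi)^2d\bar\omega+\frac{2\tau_b}3\int\frac{\varphi(y-x)^2}{\iota(y)}dy\le\mathcal E_b(\varphi). \tag{5}$$

**Step 3: concentration, uniformly in $b$.** Fix $b_0\in[0,b_1]$. Put $\Delta=\tau_{b_0}J_{b_0}$ and $t_*=F_{b_0}+0.9\Delta$. Choose a filter $\varphi$ and an interval $\mathcal N\ni b_0$, open relative to $[0,b_1]$, on which

$$\mathcal E_b(\varphi)\le F_{b_0}+0.1\Delta,\qquad F_b+\tau_bJ_b\ge t_*,\qquad\tau_bJ_b\le2\Delta .$$

Take $R$ so large that $\varphi$ is supported in $B(0,R)$ and $2t_*e^{-|B_1|R^d/3}\le0.1\Delta$. Let $\bar q=\sup_{b\in\mathcal N\setminus\{0\}}q_b$. By (5) and monotone convergence, every regular $x$ satisfies

$$\mathbb E(t_*-\bar q(x))_+\ge\mathbb E[1_E(t_*-\bar q(x))]\ge0.7\Delta .$$

Moving one sample point changes $\bar q$ only on two balls of radius $3R$. It therefore changes $Z=\int_{G_n}(t_*-\bar q)_+d\mathcal P_n$ by $O(1/n)$. By McDiarmid's inequality, $Z\ge\mathcal P(G)\Delta/2$ with high probability.

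The family $\{T_b\}$ is compact in $L^2$ and does not contain zero. So there is $R'$ with $\int_{|z|>R'}T_b^2\le\mathcal P(G)\int T_b^2$ for all $b$. As $G$ is compact, with high probability at most $2n\mathcal P(G)$ sample points lie within $R'$ of $G_n$. Treating these points and the others separately, and using $\iota\le2$ on $G_n$, we get

$$\sum_j\int_{G_n}T_b(x_j-x)^2d\mathcal P_n(x)\le6\,\mathcal P(G)\,\tau_b^2J_b .$$

By (4) and Cauchy–Schwarz, for all positive $b\in\mathcal N$,

$$\big(\mathcal P(G)\tau_bJ_b/4\big)^2\le Z^2\le4V_c\cdot6\,\mathcal P(G)\tau_b^2J_b .$$

Finitely many intervals $\mathcal N$ cover $[0,b_1]$. Thus with high probability $V_c\ge\mathcal P(G)J_b/384$ for all $b\in(0,b_1]$.

**Step 4: the size of $J_b$.** Put $\ell(t)=m\rho_0(1+t^2)^{-(d+1)/2}$ and $s=b\tau_b$. Then

$$s\le3,\qquad m\rho_0s^d\le\gamma(3\bar r)^d=3\cdot12^dd!\le(12d)^{d+1}.$$

In terms of the radial spectral density $\nu$ in (A.2),

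$$J_b=\int_0^\infty\frac{\ell(t)}{(\ell(t)+s)^2}\,\nu(t)\,dt .$$

Suppose first that $\ell(1)\le s$. On $[1,1+d^{-1/2}]$ we have $\ell+s\le6$ and $2t/(1+t^2)\ge1-1/(2d)$. Therefore

$$J_b\ge\frac{m\rho_0\beta_d}{36}\int_1^{1+d^{-1/2}}t^{-2}\Big(\frac t{1+t^2}\Big)^{d+1}dt\ge C^{-1}m\rho_02^{-d}.$$

Otherwise $\ell(t_0)=s$ for some $t_0>1$. Then $(st_0)^{d+1}\le m\rho_0s^d$, so $st_0\le12d$. On $[t_0,(1+1/d)t_0]$ we have $s/4\le\ell\le s$ and $\nu\ge\beta_d2^{-(d+1)/2}/(4t_0^2)$. Therefore

$$J_b\ge\frac{\beta_d2^{-d/2}}{Cd\,st_0}\ge C^{-1}d^{-3/2}2^{-d/2}\ge C^{-1}0.7^d .$$

This proves (3).

**Step 5: from variance to risk.** Return to the original coordinates. The density is bounded below on $\mathcal Q$. A union bound over a grid shows that, with high probability, the sample points in $\mathcal Q$ have fill distance $\delta=O((\log n/n)^{1/d})$ in $\mathcal Q$. Theorem C.2 and (A.1) then give, uniformly in $c$ and $f\in\mathcal H_c$,

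$$\|f\|_G^2=O\Big(\delta^d\sum_if(X_i)^2+\delta^{d+1}c\|f\|_c^2\Big). \tag{6}$$

Let $M_c=cK_c^{-1}$. By Lemma B.1 and $c=O(n^{1/d})$, we have $\|M_c\|_{\rm op}=O(1/\varrho_n)$ with high probability. View $U_c$ as a map into $L^2(G,\mathcal P)$. For $d\ge2$, (6) gives

$$\|U_c\|_{\rm op}^2=O(\delta^d+\delta^{d+1}/\varrho_n)=O(n^{-1/5}).$$

For $d=1$, (2) gives the better bound $O(\delta)$.

Condition on inputs for which these bounds and (3) hold. Divide the bandwidths into classes according to the value of $\lfloor n^2\operatorname{tr}M_c\rfloor$. There are $O(n^6)$ classes, and they do not depend on the noise. Pick one bandwidth in each class and apply Theorem C.3 to $U_c\operatorname{diag}(\sigma(X_i))$. Each failure probability is exponentially small in $n^{1/5}$. So with high probability, all the chosen bandwidths satisfy $L_G(\hat f_c)\ge V_c/(4\Lambda^2)$.

If $c<c'$ lie in one class, then $\hat f_{c'}-\hat f_c$ vanishes on the sample. By (6) and Lemma A.1,

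$$\|\hat f_{c'}-\hat f_c\|_G^2=O\big(|Y|^2\operatorname{tr}(M_{c'}-M_c)\big)=O(|Y|^2/n^2).$$

This is $O(1/n)$ with high probability. Together with (3), it gives the proposition for every $c$ with $m\ge m_1$. ∎

### 3.4 Second Method: Control of the Residuals

**Proof of Proposition 3.2.** For $d=1$, inequality (2) and $0\le u_j\le k_{X_j}$ give $\|\hat f_c\|_G^2\le\mu|Y|^2/n$, which proves (i). Assume from now on that $d\ge2$. We use the function $h$ and the weights $D_i$ of Appendix B.

**Step 1: part (i), and reduction to one bandwidth.** Fix $m\le m_1$ and let $Z_H=n^{-1}\sum_{X_i\in H}D_iY_i^2$. By (B.2) and (B.3),

$$\mathbb EZ_H=O(\mathcal P(H)),\qquad\mathbb EZ_G\le C(1+\mu)+o(1).$$

Lemma B.2 gives $\operatorname{Var}Z_H=O(\pi_n)$. Lemma C.1 now proves (i) for this $m$.

The bound in Lemma B.1 decreases with $c$. The estimate of $Z_{\mathbb R^d}$ at $m_1$ therefore shows that, with high probability, $\|\hat f_c\|_c^2=O(n)$ for all $m\le m_1$ simultaneously. By (1) and Lemma A.1, for $c<c'$ in this range,

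$$\|\hat f_c\|_G^2=O(m),\qquad\|\hat f_{c'}-\hat f_c\|_G^2=O\big((c'/c)^{d+1}-1\big).$$

So the map $m\mapsto\hat f_c$, extended by zero at $m=0$, has a modulus of continuity on $[0,m_1]$ that does not depend on $n$. The function $\Phi_G$ is also continuous. The right sides of (i) and (ii) are bounded away from zero on $[0,m_1]$. It thus suffices to prove both claims on a fixed finite grid of positive values of $m$. This completes (i), and for (ii) we may fix $m$.

**Step 2: an approximate interpolant.** Put $v=\mu2^{-d}$ and $\Phi=\Phi_G(m)$. Note that $v\le\varepsilon\le1$ and $\mu v\le\varepsilon^2$. On $L^2(G,\mathcal P)$, with inner product $\langle\cdot,\cdot\rangle_G$, define

$$Su(x)=n\int_Gk(x,z)u(z)\,d\mathcal P(z).$$

For every $x$ and every $j\ge1$ we have $n\int_Gk_x^j\,d\mathcal P\le\mu j^{-d}$. In particular $0\preceq S\preceq\mu$ and $n\|k_x\|_G^2\le v$.

Approximate $1/(1+t)$ from below on $[0,\mu]$ by a polynomial $q\ge0$, and set $p(t)=1-tq(t)$. If the approximation is close enough, then on $[0,\mu]$,

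$$0\le p\le1,\qquad1-p(t)\le t,\qquad|1-(1+t)p(t)|\le v .$$

Define the symmetric kernel

$$g(x,y)=k(x,y)-n\langle k_x,q(S)k_y\rangle_G ,$$

so that $g_y=p(S)k_y$ on $G$. This is a polynomial version of the equivalent kernel of spline smoothing (Silverman, 1984). It satisfies

$$n\|g_y\|_G^2\le v,\qquad|g-k|\le v,\qquad|g(x,y)|=O(e^{-c|x-y|/2}). \tag{7}$$

The second bound is Cauchy–Schwarz. The third holds because $q$ is a fixed polynomial, and $S$ maps a function bounded by $e^{-c|\cdot-y|/2}$ to one bounded by $2^d\mu\,e^{-c|\cdot-y|/2}$.

Let $a=f_0/(1+m\rho)$, so that $\|a\|_G^2\le\Phi$. As $n\to\infty$, the kernel $nk/m$ is an approximate identity. Hence

$$Sa\to m\rho a=f_0-a\quad\text{in }L^2(G,\mathcal P). \tag{8}$$

With $I=\{j:X_j\in G\}$, define

$$\tilde f=\sum_{j\in I}\alpha_jk_{X_j},\qquad\alpha_j=a(X_j)+\xi_j-\sum_{l\in I\setminus\{j\}}g(X_j,X_l)\xi_l .$$

Equivalently, $\tilde f=\tilde f_0+\sum_{l\in I}\xi_l\tilde u_l$, where

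$$\tilde f_0=\sum_{j\in I}a(X_j)k_{X_j},\qquad\tilde u_l=k_{X_l}-\sum_{j\in I\setminus\{l\}}g(X_j,X_l)k_{X_j}.$$

We will use the following fact repeatedly. Let $u$ be a nonrandom function and $J$ a set of $n-O(1)$ indices. The sum $\sum_{j\in J\cap I}k(x,X_j)u(X_j)$ has mean $(|J|/n)Su(x)$. Its variance, integrated over $x\in G$ against $\mathcal P$, is at most $v\|u\|_G^2$. In each use below, replacing $|J|/n$ by $1$ contributes $o(1)$.

**Step 3: the risk of $\tilde f$.** By this fact and (8), $\mathbb E\|\tilde f_0-f_0\|_G^2$ differs from $\|a\|_G^2$ by at most $v\Phi+o(1)$.

The noise contributes $n\,\mathbb E[1_{1\in I}\,\sigma(X_1)^2\|\tilde u_1\|_G^2]$. Conditioning on $X_1$ and using (7), this differs by at most $Cv^2+o(1)$ from

$$n\int_G\sigma(y)^2\|(1-Sp(S))k_y\|_G^2\,d\mathcal P(y).$$

On $[0,\mu]$ we have $|(1-tp(t))^2-1|\le3(t+v)$. Also, by (A.3),

$$n\langle k_y,Sk_y\rangle_G\le(\mu n/m)^2(k*k*k)(0)\le C\mu^2(4/27)^{d/2}=C\varepsilon v .$$

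Replacing $1-Sp(S)$ by the identity therefore costs at most $C\varepsilon v$. Finally, $2^dnk^2/m$ is an approximate identity, so

$$n\int_G\sigma(y)^2\|k_y\|_G^2\,d\mathcal P(y)\to m2^{-d}\int_G\sigma^2\rho\,d\mathcal P .$$

Altogether,

$$|\mathbb EL_G(\tilde f)-\Phi|\le C\varepsilon(\Phi+v)+o(1). \tag{9}$$

**Step 4: the residuals.** Let $e_i=\tilde f(X_i)-Y_i$ for $i\le n$. Averaging over the noise gives $\mathbb E[1_{1\in I}e_1^2]\le E_1+\Lambda^2(E_2+E_3)$, with the following three terms.

*Estimate A.* Separating the summand $j=1$ in $\tilde f_0(X_1)$ and using (8),

$$E_1:=\mathbb E\big[1_{1\in I}(\tilde f_0-f_0)(X_1)^2\big]\le\|a+Sa-f_0\|_G^2+v\Phi+o(1)=v\Phi+o(1).$$

*Estimate B.* We have $1-\tilde u_1(X_1)=\sum_{j\in I\setminus\{1\}}k(X_1,X_j)g(X_j,X_1)$. Given $X_1$, its mean is at most $v$ in absolute value. Its variance is at most $n\int_Gk_{X_1}^2(k_{X_1}+v)^2d\mathcal P\le2\mu4^{-d}+2v^3$. Since $\mu\ge1$,

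$$E_2:=\mathbb E\big[1_{1\in I}(1-\tilde u_1(X_1))^2\big]\le5v^2 .$$

*Estimate C.* When $1,2\in I$,

$$\tilde u_2(X_1)=k(X_1,X_2)-g(X_1,X_2)-\sum_{j\in I\setminus\{1,2\}}k(X_1,X_j)g(X_j,X_2).$$

Hence $E_3:=(n-1)\mathbb E[1_{1,2\in I}\,\tilde u_2(X_1)^2]$ satisfies

$$E_3\le n\int_G\Big(\|(1-(1+S)p(S))k_y\|_G^2+v\|g_y\|_G^2\Big)d\mathcal P(y)+o(1)\le2v^2+o(1).$$

Thus $\mathbb E[1_{1\in I}e_1^2]\le Cv(\Phi+v)+o(1)$.

To account for close pairs of inputs, we also need a cruder bound valid at all positions. Condition on at most four inputs, including some $X_j\in G$. Then $\alpha_j^2$ has conditional mean at most $C$, because $|g|\le2$ and $n\|g_{X_j}\|_G^2\le1$. Expand $\tilde f(X_1)^2$ and apply conditional Cauchy–Schwarz to each product $\alpha_j\alpha_{j'}$. This gives

$$\mathbb E[e_1^2\mid X_1,X_2]\le C+C\,\mathbb E\Big[\Big(\sum_{j\in I}k(X_1,X_j)\Big)^2\,\Big|\,X_1,X_2\Big]\le C\mu^2 .$$

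Now let $Z_H'=n^{-1}\sum_{X_i\in H}D_ie_i^2$. By (B.2), $\mathbb EZ_H'=O(\mathcal P(H))$. By (B.3),

$$\mathbb EZ_G'\le Cv(\Phi+v)+C\mu^3\frac{d^{d/2}}{d!}+o(1)\le Cv(\Phi+v)+o(1). \tag{10}$$

The last step uses $\mu\le(27/16)^{d/2}$, which makes $\mu4^dd^{d/2}/d!$ bounded by an absolute constant.

**Step 5: concentration and conclusion.** Expand $L_G(\tilde f)$ and $Z_H'$, and group the terms according to which indices coincide. We have (7), together with

$$n\langle k_x,f_0\rangle_G=O(1),\qquad n\langle k_x,k_y\rangle_G=O(e^{-c|x-y|/2}).$$

In every term, the indices are connected by exponentially decaying factors and at most one factor $h$, which vanishes beyond distance $\sqrt d/c$. Apart from a constant, each expansion is therefore a finite sum of statistics covered by Lemma B.2. Both variances are $O(1/n)$.

By (9) and Chebyshev's inequality, $|L_G(\tilde f)-\Phi|\le C\varepsilon(\Phi+v)$ with high probability. Since $\tilde f$ lies in the span of the $k_{X_j}$, we have $\tilde f-\hat f_c=U_ce$. Lemma C.1 and (10) give, with high probability,

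$$\|\tilde f-\hat f_c\|_G^2\le C\mu v(\Phi+v)\le C\varepsilon^2(\Phi+v).$$

Consequently,

$$|L_G(\hat f_c)-L_G(\tilde f)|\le2L_G(\tilde f)^{1/2}\|\tilde f-\hat f_c\|_G+\|\tilde f-\hat f_c\|_G^2\le C\varepsilon(\Phi+v).$$

This proves (ii). ∎

## Appendix A. The RKHS Norm as a Function of the Bandwidth

The classical formula $\mathcal Fk(\omega)=\gamma c\,(c^2+|\omega|^2)^{-(d+1)/2}$ holds in every dimension (Stein and Weiss, 1971, Chapter I). It gives

$$c\|f\|_c^2=\gamma^{-1}\int(c^2+|\omega|^2)^{(d+1)/2}|\mathcal Ff|^2d\bar\omega . \tag{A.1}$$

Since $k(0)=1$, the measure $\mathcal Fk\,d\bar\omega$ is a probability measure. Under it, $t=|\omega|/c$ has density

$$\nu(t)=\beta_d\,t^{d-1}(1+t^2)^{-(d+1)/2},\qquad\beta_d=\frac{2\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)}\ge C^{-1}\sqrt d . \tag{A.2}$$

With $N=(d+1)/2$, the beta integral and Stirling's formula give

$$\Big(\frac nm\Big)^2(k*k*k)(0)=\int_0^\infty\frac{\nu(t)\,dt}{(1+t^2)^{d+1}}=\frac{\Gamma(2N+\frac12)\Gamma(N)}{\sqrt\pi\,\Gamma(3N)}\le C\Big(\frac4{27}\Big)^{d/2}. \tag{A.3}$$

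**Lemma A.1.** Let $M_c=cK_c^{-1}$. For $c<c'$,

$$M_c\preceq M_{c'}\preceq(c'/c)^{d+1}M_c,\qquad c\|U_{c'}y-U_cy\|_c^2\le y^\top(M_{c'}-M_c)y .$$

*Proof.* By (A.1), $c\|f\|_c^2\le c'\|f\|_{c'}^2\le(c'/c)^{d+1}c\|f\|_c^2$. Minimizing over interpolants of $y$ gives the first claim. The function $U_{c'}y-U_cy$ vanishes on the sample, so it is orthogonal to $U_cy$ in $\mathcal H_c$. Hence

$$c\|U_{c'}y-U_cy\|_c^2=c\|U_{c'}y\|_c^2-y^\top M_cy\le y^\top(M_{c'}-M_c)y .\qquad∎$$

## Appendix B. Bounds in Terms of Separation

### B.1 The inverse kernel matrix

Rakhlin and Zhai (2019) and Buchholz (2022) control the norm of the interpolant through the distances $r_i$, with constants depending on $d$. We need that dependence explicitly. The next lemma is a local analogue of a theorem of Ball (1992) on Euclidean distance matrices, where the factor $\sqrt d$ also appears.

**Lemma B.1.** For any distinct points, $K_c^{-1}\preceq\operatorname{diag}\big(1+5\sqrt d/(cr_i)\big)$.

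*Proof.* By scaling, take $c=1$. Let $u(x)=(\frac12-|x|)_+$ and $\chi=u*u/\|u\|_2^2$. The function $\chi$ is radial, nonnegative and positive definite. It equals $1$ at the origin and vanishes for $|x|\ge1$. Since $\|\nabla u\|_2^2=2(d+1)(d+2)\|u\|_2^2$,

$$1-\chi(x)=\frac{\|u(\cdot+x)-u\|_2^2}{2\|u\|_2^2}\le\frac{|x|^2\|\nabla u\|_2^2}{2d\|u\|_2^2}\le6d|x|^2 .$$

By homogeneity, $\int_0^\infty(1-\chi(x/s))\,ds=|x|/\theta$ for some $\theta>0$, and

$$1/\theta\le\int_0^\infty\min\{1,6d/s^2\}\,ds=2\sqrt{6d}\le5\sqrt d .$$

Let $\phi_t(x)=\exp\big(-\theta\int_t^\infty(1-\chi(x/s))\,ds\big)$. By the Schur product theorem, $\phi_t$ is positive definite. Also $\phi_t(0)=1$ and $\phi_0(x)=e^{-|x|}$. Integrating the derivative of $e^{-\theta t}\phi_t(x)$ in $t$ gives

$$e^{-|x|}=\int_0^\infty\theta e^{-\theta t}\chi(x/t)\phi_t(x)\,dt .$$

For each $t$, the kernel matrix of $\chi(\cdot/t)\phi_t$ is positive semidefinite. Its $i$th row is the $i$th coordinate vector whenever $r_i\ge t$. It therefore dominates $\operatorname{diag}(1_{r_i\ge t})$. Integrating gives $K_c\succeq\operatorname{diag}(1-e^{-\theta r_i})$. To finish, invert and use $1/(1-e^{-z})\le1+1/z$. ∎

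Now let $d\ge2$ and fix $m$. Define

$$h(x)=\frac{5\sqrt d}{c|x|}\,1\{\varrho_n\le|x|<\sqrt d/c\},\qquad D_i=6+\sum_{j\ne i}h(X_i-X_j).$$

On the event $\min_ir_i\ge\varrho_n$, Lemma B.1 gives

$$\|U_cy\|_c^2\le\sum_iD_iy_i^2\qquad\text{for all }y. \tag{B.1}$$

Integration in polar coordinates gives

$$n\int h\,dx\le\frac{5d}{d-1}\,m\,\frac{d^{d/2}}{d!}\le10\,m\,\frac{d^{d/2}}{d!}\le10m . \tag{B.2}$$

It also shows that $n\int h^2$ is $O(1)$ for $d\ge3$ and $O(\log n)$ for $d=2$. If the cutoff at $\varrho_n$ is removed, (B.2) still holds and $nh$ becomes a fixed multiple of an approximate identity. So if $m\rho\le\mu$ on $G$, then

$$n\int_G\int h(x-z)\,d\mathcal P(z)\,d\mathcal P(x)\le10\,\mu\,\frac{d^{d/2}}{d!}+o(1). \tag{B.3}$$

### B.2 Variance of local sums

**Lemma B.2.** Fix $d\ge2$, $m>0$ and an integer $j\ge1$. Let $\Psi$ be a function of $j$ observations, possibly depending on $n$, such that

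$$|\Psi|\le O(1)\,\big(1+h(X_1-X_2)\big)\,e^{-c\operatorname{diam}\{X_1,\dots,X_j\}/2}\prod_{i\le j}(1+\xi_i^2).$$

The term $h$ is omitted when $j=1$. Then $n^{-1}\sum\Psi$, summed over all $j$-tuples of distinct observations, has variance $O(\pi_n)$.

*Proof.* Disjoint tuples are independent. Consider two overlapping tuples, with $l$ indices in their union. The corresponding values $\Psi,\Psi'$ have equal means, so their covariance is at most $\mathbb E|\Psi\Psi'|$.

The diameter of the union is at most the sum of the two diameters. It is also at least $l^{-1}\sum_i|X_i-X_{i_0}|$, for any index $i_0$ in the union. Bound $(1+h)(1+h')$ by $2+h^2+h'^2$. In each resulting term, choose $i_0$ to be an argument of the $h$ factor, if there is one. Integrate out the noise and the other $l-1$ inputs, using that $\rho$ is bounded and $c^{-d}=O(1/n)$. This gives

$$\mathbb E|\Psi\Psi'|=O\Big(n^{-(l-1)}\Big(1+n\int h^2\Big)\Big).$$

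There are $O(n^l)$ such pairs of tuples. The variance is therefore $O((1+n\int h^2)/n)=O(\pi_n)$. ∎

## Appendix C. Inequalities for Interpolants

### C.1 Localization

**Lemma C.1.** Fix $d\ge2$ and $m>0$. Let $G$ be compact or equal to $\mathbb R^d$, with $m\rho\le\mu$ on $G$. For a random vector $y$, put $Z_H=n^{-1}\sum_{X_i\in H}D_iy_i^2$. Suppose that $\mathbb EZ_H=O(\mathcal P(H))$ uniformly over Borel sets $H$, and that $\operatorname{Var}Z_H=O(\pi_n)$ for each $H$. Then for every fixed $\eta>0$, with high probability,

$$\|U_cy\|_G^2\le2\mu\,\mathbb EZ_G+\eta .$$

*Proof.* For $G=\mathbb R^d$, combine (1), (B.1) and Chebyshev's inequality.

Let $G$ be compact. Choose an open $H\supset G$ with $\mathcal P(H\setminus G)$ so small that $2\mu\,\mathbb EZ_{H\setminus G}\le\eta/2$. Take $\zeta\in C_c^\infty(H)$ with $0\le\zeta\le1$ and $\zeta=1$ on $G$. Let $\mathsf M$ be multiplication by $\zeta$ on $\mathcal H_c$.

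Put $w(\omega)=(1+|\omega|^2/c^2)^{(d+1)/4}$. The map $f\mapsto w\,\mathcal Ff$ is a multiple of an isometry onto $L^2$. It turns $\mathsf M$ into the integral operator with kernel $\mathcal F\zeta(\omega-\omega')\,w(\omega)/w(\omega')$. We have

$$|w(\omega)/w(\omega')-1|\le(1+|\omega-\omega'|/c)^{(d+1)/2}-1 .$$

By Young's inequality, this operator is within $O(1/c)$ of convolution with $\mathcal F\zeta$, which is self-adjoint. Thus $\|\mathsf M-\mathsf M^*\|_{\rm op}=O(1/c)$.

Since $\mathsf M^*k_x=\zeta(x)k_x$, the adjoint preserves the span of the $k_{X_i}$. So $\zeta U_cy$ is within $O(1/c)\|U_cy\|_c$ of this span. Its projection onto the span is the interpolant of the values $\zeta(X_i)y_i$. By (1) and (B.1),

$$\|U_cy\|_G^2\le\frac\mu n\|\zeta U_cy\|_c^2\le2\mu Z_H+O(c^{-2})Z_{\mathbb R^d}.$$

As $c\to\infty$ with $n$, Chebyshev's inequality completes the proof. ∎

### C.2 Two quoted results

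**Theorem C.2** (Arcangéli et al., 2007, a special case of Theorem 4.1). Let $\mathcal Q\subset\mathbb R^d$ be a cube and let $s>d/2$. There are $\delta_0,C'>0$, depending only on $\mathcal Q$ and $s$, with the following property. If a finite set $\mathcal X\subset\mathcal Q$ has fill distance $\delta=\sup_{x\in\mathcal Q}\operatorname{dist}(x,\mathcal X)\le\delta_0$, then every $f\in H^s(\mathcal Q)$ satisfies

$$\|f\|_{L^2(\mathcal Q)}^2\le C'\Big(\delta^{2s}|f|_{H^s(\mathcal Q)}^2+\delta^d\sum_{x\in\mathcal X}f(x)^2\Big).$$

Here $|f|_{H^s}$ is the Sobolev–Slobodeckij seminorm. We use $s=(d+1)/2$, for which (A.1) gives $|f|_{H^s(\mathcal Q)}^2=O(c\|f\|_c^2)$ uniformly in $c$.

**Theorem C.3** (Latała et al., 2007; in this form, Rudelson and Vershynin, 2013, Corollary 2.4). Let $\xi$ have independent centered coordinates with unit variance and sub-Gaussian norm at most $K$. There is an absolute constant $a_0>0$ such that for every fixed matrix $A$ and vector $y$,

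$$\mathbb P\big(|A\xi-y|<\tfrac12\|A\|_{\rm HS}\big)\le2\exp\Big(-\frac{a_0\|A\|_{\rm HS}^2}{K^4\|A\|_{\rm op}^2}\Big).$$

## References

- R. Arcangéli, M. C. López de Silanes and J. J. Torrens (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 181–211.
- K. Ball (1992). Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 74–82.
- D. Beaglehole, M. Belkin and P. Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.* 5, 854–872.
- S. Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
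- R. Latała, P. Mankiewicz, K. Oleszkiewicz and N. Tomczak-Jaegermann (2007). Banach–Mazur distances and projections on random subgaussian polytopes. *Discrete Comput. Geom.* 38, 29–50.
- T. Liang and A. Rakhlin (2020). Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.* 48, 1329–1347.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran (2022). Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *NeurIPS*.
- N. Pagliana, A. Rudi, E. De Vito and L. Rosasco (2020). Interpolation and learning with scale dependent kernels. arXiv:2006.09984.
- A. Rakhlin and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*. arXiv:1812.11167.
- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- B. W. Silverman (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* 12, 898–916.
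- E. M. Stein and G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.
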